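# On the Price of Local Feedback under State Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decoupled data-based control (D2C) replaces the search for a global feedback law by an optimal open-loop plan, a linear feedback around that plan, and replanning. When the cost-to-go is smooth, this deterministic design loses only $O(\epsilon^4)$ at noise level $\epsilon$. We ask how much it can lose when only the dynamics and the costs are smooth. The answer is set by the number $k$ of integrations that separate the control from the noise. For $k\ge1$, the loss is $O(\epsilon^{(4k+2)/(4k+1)})$ from every initial state. For every control-affine system of depth $k$, there are smooth costs for which all D2C policies lose this much, however often they replan. For a pendulum, the worst-case loss has order $\epsilon^{6/5}$ under state noise and is $O(\epsilon^2\log(1/\epsilon))$ under input noise. The same results give the sharp vanishing viscosity rate $\nu^{(2k+1)/(4k+1)}$ for the associated Hamilton–Jacobi equations, whose Hamiltonians are neither coercive nor strictly convex.

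## I. Introduction

Optimal feedback laws for nonlinear stochastic systems are rarely computable, so controllers are usually designed for the noiseless system. Wang, Parunandi, Sharma, Goyal and Chakravorty [1] argue that reinforcement learning should proceed in the same way. Their D2C method computes an optimal open-loop plan, tracks it with a linear feedback, and replans when needed. Its justification is an expansion of the cost-to-go in the noise level $\epsilon$, according to which the deterministic feedback law is $O(\epsilon^4)$ from optimal.

That expansion does not distinguish between the channels through which noise enters. The experiments in [1] do: they add noise to the input alone and then to the state as well, and report much worse performance in the second case. The expansion also needs a smooth cost-to-go, which smooth data do not provide when several plans are optimal. *How much can local feedback with replanning lose, and does the answer depend on where the noise enters?*

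In this paper, we answer this question in terms of the *depth* $k$ of the noise, the number of integrations through which the control must act to reach the noisy directions. For $k\ge1$, put
$$\gamma_k=\frac{4k+2}{4k+1}.$$
We show that: 1) every D2C policy is within $O(\epsilon^{\gamma_k})$ of optimal; 2) for every system of depth $k$ there are smooth costs for which every D2C policy loses at least $c\,\epsilon^{\gamma_k}$; and 3) for linear and second-order systems, a loss of at least $c\,\epsilon^{2\gamma_k}$ survives averaging over the initial state.

The exponent has a simple heuristic explanation. At depth $k$, two optimal plans can have controls that differ only by $O(t^k)$ near the initial time. Postponing the choice between them until time $\tau$ costs about $\tau^{2k+1}$. Meanwhile, the noise moves their relative cost by about $\epsilon\sqrt\tau$. The two effects balance at $\tau=\epsilon^{2/(4k+1)}$. A replanner may switch between the plans, but it never steers between them, and we prove that switching is not enough.

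Earlier results fall into two classes. The first works in a regular regime. Fourth-order near-optimality goes back to Fleming [2], and has been developed for model predictive control by Mohamed et al. [3] and Messerer et al. [4]. These results do not cover states with competing optimal plans.

The second class bounds the difference between the stochastic and deterministic optimal costs at all states, in terms of the viscosity $\nu=\epsilon^2/2$. The classical rate is $\sqrt\nu$ [5]. Chaintron and Daudin [6] and Cirant and Goffi [7] improved it to $\nu\log(1/\nu)$ for uniformly convex Hamiltonians, and Qi [8] allowed a degenerate diffusion in the limit equation. For a control-affine system, even strict convexity requires as many inputs as states, which excludes all the benchmarks in [1]. With fewer inputs, we know of no general bound better than $\sqrt\nu$, that is, $O(\epsilon)$. Our results give the sharp rate at every finite depth $k\geq 1$.

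Several ingredients are classical. Depth is defined through the Silverman–Meadows matrices [9], and Lemma 2 is a version of Seidman's estimate for fast controls [10]. Comparing forward and backward value functions is a known source of regularity [11]. Delayed choice under uncertainty is studied in other models in [12], [13]. Maximizing the covariance of a bounded martingale with a Brownian motion is an idea from [14].

Section II defines the policies and the depth. Section III proves the upper bound, and Section IV proves that it is attained. Section V treats benchmark models, random initial states and the viscosity rate.

## II. Problem Formulation

We use the continuous-time limit of the model in [1], with a noise matrix $\sigma$:
$$dX_t=\big(f(X_t)+g(X_t)u_t\big)dt+\epsilon\,\sigma(X_t)\,dW_t,\qquad X_0=x_0 .$$
Here $X_t\in\mathbb R^{n_x}$, $u_t\in\mathbb R^{n_u}$, and $W$ is a standard Brownian motion with filtration $(\mathcal F_t)$. State noise is the case $\sigma=I$, and input noise is the case $\sigma=g$. A prime denotes transposition.

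Controls are progressively measurable with $E\int_0^T|u_t|^2dt<\infty$. Their cost is
$$J^\epsilon(u)=E\Big[\int_0^T L(t,X_t,u_t)\,dt+c_T(X_T)\Big],\qquad L=l(t,x)+\tfrac12|u|^2 .$$
Let $J^\epsilon_*=\inf_uJ^\epsilon(u)$. The *loss* of $u$ is $J^\epsilon(u)-J^\epsilon_*$. Let $\phi(t,x)$ be the optimal cost-to-go for $\epsilon=0$, and let $\phi_0=\phi(0,x_0)$. We assume throughout:

**A1:** The functions $f,g,\sigma,l,c_T$ are smooth, with bounded derivatives of every order $\ge1$. All except possibly $f$ are bounded, and $g(x)$ has rank $n_u$.

A *plan* is a globally optimal noiseless trajectory together with its control. Under A1, plans exist and can be selected measurably, and $\phi$ is bounded and Lipschitz in $x$. Comparison with $u=0$ bounds $\int|u|^2$ along a plan. The costate equation and Gronwall's inequality then show that the controls of plans are smooth and uniformly bounded.

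***D2C policies.*** A D2C policy has a finite list of stopping times $0=t_0\le t_1\le\dots$ ending at $T$. At time $t_i$ it selects a plan $(\hat x,\hat u)$ from $(t_i,X_{t_i})$ and continuous gains with $|K_t|\le\kappa$. Until $t_{i+1}$ it applies
$$u_t=\hat u_t+K_t\,\delta x_t,\qquad \delta x_t=X_t-\hat x_t .$$
The bound $\kappa$ is fixed. Everything else, including the number of replannings, may depend on $\epsilon$. We thus grant the open-loop solver global optimality.

***Depth of the noise.*** Along a smooth noiseless trajectory $(x_t,u_t)$, define
$$A_t=\partial_x(f+gu)(x_t,u_t),\qquad B^0_t=g(x_t),\qquad B^{j+1}_t=\dot B^j_t-A_tB^j_t .$$

**A2:** Along every such trajectory, $\sigma(x_t)=\sum_{j=0}^kB_t^jY_j$ for some matrices $Y_j$. These can be chosen uniformly bounded when $x_t,u_t,\dots,u_t^{(k-1)}$ range over a bounded set.

**A3:** Along some such trajectory $(\bar x,\bar u)$, the range of $\sigma(\bar x_0)$ is not contained in the range of $[B^0_0,\dots,B^{k-1}_0]$.

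The system has *depth* $k\ge1$ if A2 and A3 hold. It has depth $0$ if A2 holds with $k=0$.

Constants $C,c>0$ may depend on the data, on $\kappa$, and on a bound for $|x_0|$. They never depend on $\epsilon$ or on the replanning times. We always take $\epsilon$ sufficiently small.

## III. Near-Optimality without a Smooth Cost-to-Go

We bound the cost of D2C from above, and then the cost of every control from below. Write $M_t=\sup_{s\le t}|\int_0^s\sigma(X)\,dW|$. Since $\sigma$ is bounded, $EM_t^2\le Ct$ and $M_T$ has uniformly bounded exponential moments of each order.

**Lemma 1.** *Every D2C policy satisfies $|\delta x_t|\le C\epsilon M_t$ and $J^\epsilon(u)\le\phi_0+C\epsilon^2$. The same bounds hold, with the same $C$, from every initial time and state.*

*Proof.* On $[t_i,t_{i+1})$, the deviation starts at zero and has drift at most $C|\delta x_t|$. Its noise term is at most $2\epsilon M_t$. Gronwall's inequality gives the first claim.

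Let $V_i(t,x)$ be the noiseless cost of using the $i$-th affine law from $(t,x)$ until $T$. Then $V_i\ge\phi$, with equality at $(t_i,X_{t_i})$. Along the noiseless path from $(t,x)$, the deviation stays below $C|x-\hat x_t|$. The first two derivatives of the closed-loop vector field and running cost are therefore at most $C(1+|x-\hat x_t|)$ there. It follows that
$$|\nabla V_i|+|\nabla^2V_i|\le Ce^{C|x-\hat x_t|}.$$
Itô's formula and the transport equation for $V_i$ give
$$E\Big[\int_{t_i}^{t_{i+1}}L\,dt+\phi(t_{i+1},X_{t_{i+1}})\Big]\le E\phi(t_i,X_{t_i})+C\epsilon^2E\big[(t_{i+1}-t_i)e^{C\epsilon M_T}\big].$$
Summing over $i$ proves the second claim. ∎

For a smooth noiseless trajectory $(y_s,u_s)$ on $[0,t]$, let $\Phi$ be the transition matrix of $A_s$. Define
$$\mathcal Ew=\int_0^t\Phi(t,s)B^0_sw_s\,ds,\qquad \|w\|^2=\int_0^t|w_s|^2ds .$$

**Lemma 2.** *Assume A2. Let $m\ge1$ be an integer, let $0<h\le\min(t,1)$, and let $\xi$ be a column of $\sigma(y_t)$. There is a control $w$ with*
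$$\|w\|^2\le Ch^{-2k-1},\qquad|\xi-\mathcal Ew|\le Ch^m .$$
*Here $C$ also depends on $m$ and on bounds for $y$, $u$ and finitely many derivatives of $u$.*

*Proof.* Write $\xi=\sum_{j\le k}B_t^j\xi_j$ with bounded $\xi_j$. Choose polynomials $\pi_0,\dots,\pi_k$ such that
$$\int_{-1}^0\pi_j(r)\frac{r^i}{i!}\,dr=\delta_{ij},\qquad0\le i<m+k .$$
Set $w_s=\sum_jh^{-j-1}\pi_j((s-t)/h)\,\xi_j$ on $[t-h,t]$, and $w_s=0$ before. This gives the bound on $\|w\|$. The $i$-th derivative of $s\mapsto\Phi(t,s)B^0_s$ is $\Phi(t,s)B^i_s$. Taylor's formula at $s=t$ therefore gives $\mathcal Ew=\sum_j\big(B^j_t+O(h^{m+k-j})\big)\xi_j$. ∎

The next result uses the cost of reaching a state from near $x_0$. Its curvature in the noisy directions is controlled by Lemma 2, whatever the singularities of $\phi$ may be.

**Proposition 1.** *Assume A2 and fix $m\ge1$. For $0<\mu\le1$, let*
$$Q(t)=\min\Big\{\frac1\mu,\ \inf_{0<h\le\min(t,1)}\Big(h^{-2k-1}+\frac{h^{2m}}\mu\Big)\Big\}.$$
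*Then, with $C$ independent of $\mu$,*
$$J_*^\epsilon\ge\phi_0-C\mu-C\epsilon^2\int_0^TQ(t)\,dt .$$

*Proof.* **The cost-to-come.** Let $r(x)=(|x-x_0|^2+\mu^2)^{1/2}$ and $P=C_0\,r/(1+r)$. Since $\phi$ is bounded and Lipschitz, we can fix $C_0$, independently of $\mu$, so that $P+\phi(0,\cdot)\ge\phi_0$. We have
$$P(x_0)\le C_0\mu,\qquad 0\le P\le C_0,\qquad|\nabla P|\le C_0,\qquad\nabla^2P\le (C_0/r)\,I .$$
Define
$$U(t,y)=\inf_u\Big\{P(y_0)+\int_0^tL(s,y_s,u_s)\,ds\Big\},\tag{1}$$
where the noiseless dynamics are solved backward from $y_t=y$. Then
$$U(0,x_0)\le C_0\mu,\qquad U(T,\cdot)+c_T\ge\phi_0 .\tag{2}$$

Comparison with $u=0$ restricts (1) to controls with $\|u\|\le C$. For these, the backward flow has bounded first and second derivatives in $y$. Hence $U(t,\cdot)$ is $C$-Lipschitz and semiconcave with constant $C/\mu$.

Minimizers of (1) exist and satisfy
$$u_s=g(y_s)'p_s,\qquad \dot p_s=-A_s'p_s+\nabla l,\qquad p_0=\nabla P(y_0).$$
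So $p$ and $u$ are uniformly bounded. If $|y_0-x_0|<1$, the path stays in a fixed compact set, and these equations bound every derivative of $u$.

Truncating a minimizer, or extending it by $u=0$, shows that $U$ is locally Lipschitz in $t$. Extending it by a constant control shows that, wherever $U$ is differentiable,
$$\partial_tU+\nabla U\cdot(f+gu)\le L\qquad\text{for all }u .\tag{3}$$

**Curvature.** By Alexandrov's theorem, $U(t,\cdot)$ has a second-order expansion at almost every $y$. Let $H$ be its Hessian at such a point, and take a minimizer $(y_s,u_s)$.

Given $\xi$ and $w$, solve backward from $y+\lambda\xi$ with control $u+\lambda w$. The expression in (1) is then a $C^2$ function of $\lambda$ that touches $U(t,y+\lambda\xi)$ from above at $\lambda=0$. By Gronwall's inequality, the first and second $\lambda$-derivatives of the path at $\lambda=0$ are $O(|\xi|+\|w\|)$ and $O(|\xi|^2+\|w\|^2)$. The first derivative of its initial point is $\Phi(0,t)(\xi-\mathcal Ew)$. Therefore
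$$\xi'H\xi\le C\Big(|\xi|^2+\|w\|^2+\frac{|\xi-\mathcal Ew|^2}{r(y_0)}\Big).\tag{4}$$

Let $|x-y|\le\delta$, and let $\xi$ be a column of $\sigma(x)$. If $|y_0-x_0|\ge1$, take $w=0$. Otherwise use $r\ge\mu$, and take either $w=0$ or the control that Lemma 2 gives for the corresponding column of $\sigma(y)$. Since $Q\ge1$, we obtain
$$\operatorname{tr}\big(\sigma(x)'H\sigma(x)\big)\le C\big(Q(t)+\delta^2/\mu\big).\tag{5}$$

**Itô's formula.** Let $U^\delta$ be the mollification of $U$ in space at scale $\delta$. The singular part of the distributional Hessian of a semiconcave function is negative semidefinite. Hence (5) holds with $\nabla^2U^\delta(t,x)$ in place of $H$. Also, for almost every $t$ and all $x$, $U^\delta$ satisfies (3) up to an error $C\delta(1+|u|)$.

The function $U^\delta$ is smooth in $x$, and it and its spatial derivatives are locally Lipschitz in $t$, so Itô's formula applies. Apply it along any control and let $\delta\to0$:
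$$EU(T,X_T)\le U(0,x_0)+E\int_0^TL\,dt+C\epsilon^2\int_0^TQ\,dt .$$
Adding $Ec_T(X_T)$ to both sides and using (2) completes the proof. ∎

For $k\ge1$, we use from now on the time scale
$$\tau=\epsilon^{2/(4k+1)},\qquad\text{so that}\qquad\epsilon\sqrt\tau=\tau^{2k+1}=\epsilon^{\gamma_k},\qquad\epsilon^2\le\tau^{2k+2}.$$

**Theorem 1.** *Assume A2 with $k\ge1$. Every D2C policy satisfies*
$$\phi_0-C\epsilon^{\gamma_k}\le J_*^\epsilon\le J^\epsilon(u)\le\phi_0+C\epsilon^2 .$$
*For $k=0$, the same holds with $C\epsilon^{\gamma_k}$ replaced by $C_\delta\,\epsilon^{2-\delta}$, for any $\delta>0$. It can be replaced by $C\epsilon^2\log(1/\epsilon)$ if, in addition, A2 holds for some index $k_1$ with $I$ in place of $\sigma$.*

*Proof.* Lemma 1 gives the last inequality, so only the first needs proof.

For $k\ge1$, take $\mu=\tau^{2k+1}$ and $m=2k+1$. Use $Q\le1/\mu$ for $t\le\tau$. For $t>\tau$, use $h=\min(t,\sqrt\tau)$, for which $h^{2m}\le\mu$. Then
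$$\int_0^TQ\,dt\le C\big(\tau^{-2k}+\tau^{-k-1/2}\big)\le C\tau^{-2k}.$$
Since $\epsilon^2\tau^{-2k}=\mu=\epsilon^{\gamma_k}$, Proposition 1 gives the claim.

For $k=0$, take $\mu=\epsilon^2$. Use $Q\le1/\mu$ for $t\le\mu$, and $h=\min(t,\epsilon^{1/m})$ afterwards. This gives $\int Q\le C\epsilon^{-1/m}$, with $m$ arbitrary.

Under the additional hypothesis, Lemma 2 for the identity matrix gives a linear map $\xi\mapsto w^\xi$ with $\|w^\xi\|^2\le Ch^{-2k_1-1}|\xi|^2$ and $|\xi-\mathcal Ew^\xi|\le Ch|\xi|$. For $h$ below a fixed $h_0$, the map $\xi\mapsto\mathcal Ew^\xi$ has an inverse of norm at most 2. Every $\xi$ can thus be reached exactly with energy at most $Ch^{-2k_1-1}|\xi|^2$.

Now apply Lemma 2 to $\sigma$ with $m=k_1+1$, and remove the residual with a control of energy $O(h)$. By (4), $Q$ may be replaced by $\min\{1/\mu,\,1/\min(t,h_0)\}$, whose integral is $O(\log(1/\epsilon))$. ∎

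**Remark 1.** Theorem 1 includes the pure open-loop policy. The next section therefore shows that neither linear feedback nor replanning improves the worst-case order when $k\ge1$.

## IV. Hedging and the Limits of Replanning

Fix any system of depth $k\ge1$ and any horizon $T$. We design costs with two competing plans, compute the value of hedging between them, and show that D2C misses a fixed fraction of it.

### A. Design of the Costs

Let $(\bar x,\bar u)$ be the trajectory in A3, taken on $[0,T]$, and set $x_0=\bar x_0$. Choose $\eta$ with $\eta'B^j_0=0$ for $j<k$ and $\eta'\sigma(x_0)\ne0$. Put
$$\alpha=(B_0^k)'\eta/k!,\qquad\beta=\sigma(x_0)'\eta .$$
Then $\beta\ne0$, and A2 forces $\alpha\ne0$.

Since $g$ has full column rank, there is a smooth compactly supported $\psi(t,x)$ with $(g'\nabla\psi)(t,\bar x_t)=-\bar u_t$. Then $\bar x$ is an integral curve of $F=f-gg'\nabla\psi$. Let $z$ solve
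$$\partial_tz+F\cdot\nabla z=0,$$
where $z(0,\cdot)$ is smooth, compactly supported, and equal to $\eta'(x-x_0)$ near $x_0$. Define
$$a=g'\nabla z,\qquad l=-\partial_t\psi-f\cdot\nabla\psi+\tfrac12|g'\nabla\psi|^2+\tfrac12|a|^2 .$$
We write every control as $u=-g'\nabla\psi+v$, so that the drift is $F+gv$. With $\mathcal D=\partial_t+(f+gu)\cdot\nabla$, substitution gives
$$\mathcal D\psi+L=\tfrac12\big(|v|^2+|a|^2\big),\qquad\mathcal Dz=a\cdot v .\tag{6}$$

**Lemma 3.** $a(t,\bar x_t)=\alpha t^k+O(t^{k+1})$.

*Proof.* Along $\bar x$, we have $\partial_xF=A_t+B_t^0\bar K_t$, where $\bar K_t=-\partial_x(g'\nabla\psi)$. So $\eta_t=\nabla z(t,\bar x_t)$ satisfies $\dot\eta_t=-(A_t+B_t^0\bar K_t)'\eta_t$. The vectors $\omega_j=(B^j_t)'\eta_t$ then satisfy
$$\dot\omega_j=\omega_{j+1}-(\bar K_tB_t^j)'\omega_0 .$$
By induction, the $j$-th derivative of $\omega_0=a(t,\bar x_t)$ equals $\omega_j$ plus a linear combination of $\omega_0,\dots,\omega_{j-1}$ with smooth matrix coefficients. At $t=0$, we have $\omega_j=0$ for $j<k$ and $\omega_k=k!\,\alpha$. ∎

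Along each of the feedback laws $v=a$ and $v=-a$, started at $(0,x_0)$ without noise, $\int_0^T|a|^2dt$ is positive. Otherwise the path would be $\bar x$ and $a$ would vanish on it, contrary to Lemma 3. By continuity, there are $b>0$ and a neighborhood $\mathcal N$ of $(0,x_0)$ in $[0,T]\times\mathbb R^{n_x}$ such that both integrals $\int_t^T|a|^2ds$ are at least $b$ from every $(t,x)\in\mathcal N$.

Choose a smooth $\chi$ with $0\le\chi(s)\le|s|$, and with $\chi(s)=|s|$ for $|s|\ge b$. Set
$$c_T=\psi(T,\cdot)-\chi(z(T,\cdot)).$$
The costs $l$ and $c_T$ are smooth, compactly supported and independent of $\epsilon$.

**Lemma 4.** *On $\mathcal N$, $\phi=\psi-|z|$. Every plan starting in $\mathcal N$ has $v\equiv a$ or $v\equiv-a$.*

*Proof.* For a noiseless path from $(t,x)$, let $z_T$ be the final value of $z$, and let $S\in\{-1,1\}$ be its sign. By (6), the cost of the path is
$$\psi(t,x)-Sz(t,x)+\tfrac12\int_t^T|v-Sa|^2ds+\big(|z_T|-\chi(z_T)\big).$$
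This is at least $\psi-|z|$, and equality requires $v=Sa$. Conversely, choose a sign $S$ with $Sz(t,x)=|z(t,x)|$ and apply $v=Sa$. Then $Sz_T=|z(t,x)|+\int_t^T|a|^2ds\ge b$, so equality holds. ∎

**Remark 2.** For the double integrator $\dot x^1=x^2$, $\dot x^2=u$, one may take $\psi=0$ and, apart from the cutoff, $z=x^1-tx^2$. The two plans from the origin are then $u=\pm t$.

### B. The Value of Hedging

For any control, write $a_t=a(t,X_t)$ and $N_t=\int_0^t(\nabla z)'\sigma\,dW$. For a martingale $q$ with values in $[-1,1]$, put $\rho(t)=E(1-q_t^2)$, which is nonincreasing. Itô's formula, (6), and $E[q_h\,a_t\cdot v_t]=E[q_t\,a_t\cdot v_t]$ for $t\le h$ give
$$\begin{aligned}
&E\Big[\int_0^hL\,dt+\psi(h,X_h)-q_hz(h,X_h)\Big]\\
&\quad=\phi_0+\tfrac12E\int_0^h\Big(|v_t-q_ta_t|^2+(1-q_t^2)|a_t|^2\Big)dt-\epsilon E[q_hN_h]+O(\epsilon^2).
\end{aligned}\tag{7}$$
The error is uniform in $u$, $q$ and $h$.

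One may read $q_t$ as the expected sign of the plan that will finally be chosen. The three terms after $\phi_0$ are then a penalty for not using the mixed action $q_ta_t$, the cost of indecision, and the gain from watching the noise. Define
$$G_h(q)=\epsilon E[q_h\,\beta'W_h]-\tfrac12|\alpha|^2\int_0^ht^{2k}\rho(t)\,dt .$$

Fix $\Lambda>0$ and put $h=\Lambda\tau$. Suppose that
$$E|X_t-\bar x_t|^2\le C_\Lambda\tau^{2k+2},\qquad t\le h .\tag{8}$$
Lemma 3 and the Itô isometry then give
$$E|a_t-\alpha t^k|^2\le C_\Lambda\tau^{2k+2},\qquad E|N_h-\beta'W_h|^2\le C_\Lambda\tau^3 .\tag{9}$$
Hence, uniformly in $q$,
$$\tfrac12E\int_0^h(1-q_t^2)|a_t|^2dt-\epsilon E[q_hN_h]=-G_h(q)+O_\Lambda(\tau^{2k+2}).\tag{10}$$

**Proposition 2.** *For every martingale $q$ with values in $[-1,1]$,*
$$J_*^\epsilon\le\phi_0-G_{\Lambda\tau}(q)+C_\Lambda\tau^{2k+2}.$$

*Proof.* Apply $v_t=q_t\alpha t^k$ until $h=\Lambda\tau$, and then follow a plan from $(h,X_h)$. Gronwall's inequality gives $|X_t-\bar x_t|\le C(t^{k+1}+\epsilon M_t)$ for $t\le h$, so (8) holds.

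By Lemma 1, the cost is at most $E[\int_0^hL\,dt+\phi(h,X_h)]+C\epsilon^2$. By Lemma 4, $\phi\le\psi-q_hz$ at $(h,X_h)$ unless this point lies outside $\mathcal N$. That event has probability $O_\Lambda(\tau^{2k+2})$ by (8), and $\phi,\psi,z$ are bounded.

Now use (7) and (10). The remaining term $E\int_0^h|v_t-q_ta_t|^2dt$ is $O_\Lambda(\tau^{2k+3})$ by (9). ∎

The next result shows that every good control makes almost all of its gain on the time scale $\tau$.

**Proposition 3.** *Let $u$ be any control with $J^\epsilon(u)\le\phi_0$. Let $S\in\{-1,1\}$ be the sign of $z(T,X_T)$, and let $q_t=E[S\mid\mathcal F_t]$. For $\Lambda\ge1$ and $h=\Lambda\tau$, estimate (8) holds, and*
$$\epsilon\,\big|E[S(N_T-N_h)]\big|\le C\Lambda^{-k}\tau^{2k+1},\tag{11}$$
$$J^\epsilon(u)\ge\phi_0-G_h(q)+\tfrac12E\int_0^h|v_t-q_ta_t|^2dt-C\Lambda^{-k}\tau^{2k+1}-C_\Lambda\tau^{2k+2}.\tag{12}$$
*The constant $C$ does not depend on $\Lambda$.*

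*Proof.* Let $R=\int_0^T|v_t-Sa_t|^2dt$. Conditioning on $\mathcal F_t$ gives
$$ER=E\int_0^T\Big(|v_t-q_ta_t|^2+(1-q_t^2)|a_t|^2\Big)dt .$$
Since $c_T\ge\psi-Sz$ at $(T,X_T)$, identity (7) at time $T$ gives
$$J^\epsilon(u)\ge\phi_0+\tfrac12ER-\epsilon E[SN_T]-C\epsilon^2 .\tag{13}$$

By Lemma 3, $|v_t|\le|v_t-Sa_t|+Ct^k+C|X_t-\bar x_t|$. Gronwall's inequality then gives the pathwise bound
$$|X_t-\bar x_t|+|a_t-\alpha t^k|\le C\big(t^{k+1}+\sqrt{tR}+\epsilon M_t\big).\tag{14}$$
For $t$ below a fixed $t_*>0$, this implies $t^{2k}\le C(|a_t|^2+R+\epsilon^2M_T^2)$. Multiply by $1-q_t^2$, take expectations and integrate:
$$D:=\int_0^{t_*}t^{2k}\rho(t)\,dt\le C(ER+\epsilon^2).\tag{15}$$
As $\rho$ is nonincreasing, $\rho(t)\le CD\,t^{-2k-1}$ on all of $(0,T]$.

For $s<t$, the martingale property and the Cauchy–Schwarz inequality give
$$\big|E[S(N_t-N_s)]\big|=\big|E[(q_t-q_s)(N_t-N_s)]\big|\le C\sqrt{(t-s)\rho(s)} .\tag{16}$$
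Sum this over the intervals $[2^jh,2^{j+1}h]\cap[0,T]$. The series converges because $k\ge1$, and
$$\big|E[S(N_T-N_h)]\big|\le Ch^{-k}\sqrt D .\tag{17}$$

Use (16) on $[0,\tau]$ and (17) with $h=\tau$. Since $J^\epsilon(u)\le\phi_0$, (13) and (15) yield
$$ER\le C\tau^{2k+1}+C\tau^{k+1/2}\sqrt{ER+\epsilon^2}.$$
Because $ER$ is finite, it follows that $ER+D\le C\tau^{2k+1}$.

Now (14) gives (8), and (17) gives (11). To obtain (12), discard the nonnegative part of $ER$ after time $h$ in (13). Then use $E[SN_h]=E[q_hN_h]$, (10) and (11). ∎

### C. The Loss of D2C

Define
$$\Gamma_\Lambda=\sup_q\Big\{E[q_\Lambda\,\beta'W_\Lambda]-\tfrac12|\alpha|^2\int_0^\Lambda s^{2k}E(1-q_s^2)\,ds\Big\},\qquad\Gamma=\sup_{\Lambda>0}\Gamma_\Lambda,$$
where $q$ ranges over martingales with values in $[-1,1]$.

**Theorem 2.** *For every system of depth $k\ge1$, the costs and initial state of Section IV-A have the following properties.*

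*(i) The constant $\Gamma$ is positive and finite, and $J_*^\epsilon=\phi_0-(\Gamma+o(1))\,\epsilon^{\gamma_k}$.*

*(ii) There are $c,\epsilon_0>0$ such that, for $\epsilon<\epsilon_0$, every D2C policy satisfies*
$$J^\epsilon(u)-J_*^\epsilon\ge c\,\epsilon^{\gamma_k}.$$

*Proof.* (i) Brownian scaling gives $\sup_qG_{\Lambda\tau}(q)=\tau^{2k+1}\Gamma_\Lambda$. The choice $q_\Lambda=\operatorname{sign}(\beta'W_\Lambda)$ shows that
$$\Gamma_\Lambda\ge|\beta|\sqrt{2\Lambda/\pi}-\tfrac12|\alpha|^2\Lambda^{2k+1},$$
which is positive for small $\Lambda$. By Proposition 2,
$$\liminf_{\epsilon\to0}\,(\phi_0-J_*^\epsilon)/\tau^{2k+1}\ge\Gamma>0 .$$
Proposition 3 therefore applies to all controls sufficiently close to optimal. It bounds the corresponding upper limit by $\Gamma_\Lambda+C\Lambda^{-k}$ for each $\Lambda\ge1$. Since $\Gamma_1\le|\beta|$, we get $\Gamma<\infty$. Letting $\Lambda\to\infty$ proves (i).

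(ii) If $J^\epsilon(u)\ge\phi_0-\frac12\Gamma\tau^{2k+1}$, the claim follows from (i). Assume the opposite, and take $S$ and $q$ from Proposition 3.

We first show that the policy stays undecided for a time of order $\tau$. By (13), $\epsilon E[SN_T]\ge\frac13\Gamma\tau^{2k+1}$. Split $[0,T]$ at $\lambda\tau$ and $\Lambda_0\tau$, where $\lambda<1<\Lambda_0$. Apply (16) to the first two pieces and (11) to the third:
$$\tfrac13\Gamma\le C\Big(\sqrt\lambda+\sqrt{\Lambda_0\,\rho(\lambda\tau)}+\Lambda_0^{-k}\Big).$$
Fixing $\lambda$ small and $\Lambda_0$ large gives
$$\rho(t)\ge\rho_0>0\qquad\text{for }t\le\lambda\tau,\tag{18}$$
with $\lambda$ and $\rho_0$ independent of $\epsilon$ and of the policy.

Next, we show that its action is not mixed. We have
$$v_t=\big[\hat u_t+(g'\nabla\psi)(t,\hat x_t)\big]+O(|\delta x_t|).$$
The bracket is bounded. The tail of a plan is a plan, so by Lemma 4 the bracket equals $\pm a(t,\hat x_t)$ whenever $(t,\hat x_t)\in\mathcal N$. For $t\le\tau$, Lemma 1 and (8) show that $(t,\hat x_t)\notin\mathcal N$ has probability $O(\tau^{2k+2})$. Hence
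$$E\big||v_t|-|a_t|\big|\le C\tau^{k+1},\qquad t\le\tau .\tag{19}$$

The triangle inequality and $1-|q_t|\ge\frac12(1-q_t^2)$ give
$$|v_t-q_ta_t|\ge\tfrac12(1-q_t^2)|\alpha|t^k-|a_t-\alpha t^k|-\big||v_t|-|a_t|\big| .$$
By (9), (18) and (19), $E|v_t-q_ta_t|\ge\frac12\rho_0|\alpha|t^k-C\tau^{k+1}$ for $t\le\lambda\tau$. Thus, for some fixed $c_1>0$,
$$\tfrac12E\int_0^{\lambda\tau}|v_t-q_ta_t|^2dt\ge c_1\tau^{2k+1}.$$

Finally, combine (12) with Proposition 2 applied to the same martingale $q$. The terms $G_h(q)$ cancel, leaving
$$J^\epsilon(u)-J_*^\epsilon\ge\big(c_1-C\Lambda^{-k}-C_\Lambda\tau\big)\tau^{2k+1}.$$
Choose $\Lambda$ large, and then $\epsilon$ small. ∎

**Remark 3.** In this example the loss can be recovered without a global search. For nearly maximizing $\Lambda$ and $q$, the control in Proposition 2 loses an arbitrarily small multiple of $\epsilon^{\gamma_k}$. It mixes the two plans for a time $\Lambda\tau$ and replans once. Unlike D2C, it has to apply actions that belong to neither plan.

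## V. Consequences for Benchmark Models

### A. Model Description

*Second-order systems.* Let $\dot x^1=x^2$ and $\dot x^2=f_2(x)+g_2(x)u$, with $g_2$ invertible. The pendulum is an example. The block columns are $B^0=(0;\,g_2)$ and $B^1=(-g_2;\,*)$, so state noise has depth 1. Any nonzero $\eta$ of the form $(\eta^1;\,0)$ can be used in Section IV.

*Linear systems.* For $\dot x=Ax+Bu$, we have $B^j=(-A)^jB$. For constant $\sigma$, the depth is the least $k$ such that the range of $[B,AB,\dots,A^kB]$ contains that of $\sigma$. For a controllable pair with state noise, $k+1$ is the controllability index.

Input noise has depth 0. For second-order systems and controllable linear systems, the logarithmic case of Theorem 1 applies to it. Table I collects the resulting orders.

**Table I.** Loss of D2C in the worst case over costs satisfying A1 and initial states.

| System | Input noise (upper bound) | State noise (sharp order) |
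|---|---|---|
| Pendulum | $\epsilon^2\log(1/\epsilon)$ | $\epsilon^{6/5}$ |
| Triple integrator | $\epsilon^2\log(1/\epsilon)$ | $\epsilon^{10/9}$ |
| Cart-pole linearized about the upright state | $\epsilon^2\log(1/\epsilon)$ | $\epsilon^{14/13}$ |
| Controllable linear, one input, $n\ge2$ states | $\epsilon^2\log(1/\epsilon)$ | $\epsilon^{(4n-2)/(4n-3)}$ |

### B. Random Initial States

Exact ties between plans are exceptional, so one might expect the fourth order to return on average. It need not.

**Proposition 4.** *Consider a linear system with constant $\sigma$ and depth $k\ge1$, or a second-order system with state noise ($k=1$). Use the costs of Section IV-A. If the initial state has a density bounded below by a positive constant near $x_0$, then the mean loss of every D2C policy is at least $c\,\epsilon^{2\gamma_k}$.*

*Proof.* For these systems, $\eta'B^j=0$ for $j<k$ along every trajectory. Also $\nabla z(0,x)=\eta$ near $x_0$. Lemma 3 therefore holds uniformly along the integral curves of $F$ from nearby states $x$, with $\alpha$ and $\beta$ continuous in $x$ and nonzero.

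For such an initial state, the only change in (7) is an additional error of at most $2|z(0,x)|$. Suppose $|z(0,x)|\le\delta\tau^{2k+1}$, with $\delta\le1$. The proofs of Propositions 2 and 3 then apply with constants independent of $x$ and $\delta$. Each cost bound acquires the error $2\delta\tau^{2k+1}$.

A fixed pair $(\Lambda,q)$ that nearly attains $\Gamma$ at $x_0$ gives $\phi(0,x)-J_*^\epsilon\ge\frac34\Gamma\tau^{2k+1}$ for $x$ near $x_0$ and $\delta$ small. The proof of Theorem 2(ii) now applies with $c_1$ independent of $\delta$, and its last inequality loses only $4\delta\tau^{2k+1}$. Fix $\delta$ small.

The loss is thus at least $c\tau^{2k+1}$ on the slab $|\eta'(x-x_0)|\le\delta\tau^{2k+1}$, within a fixed ball around $x_0$. This set has probability at least $c\tau^{2k+1}$, and the loss is nonnegative elsewhere. ∎

For the pendulum, this lower bound has order $\epsilon^{12/5}$.

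### C. Vanishing Viscosity

As a function of the initial time and state, $J^\epsilon_*$ is the value function associated with
$$-\partial_tJ-f\cdot\nabla J+\tfrac12|g'\nabla J|^2-l=\nu\operatorname{tr}(\sigma\sigma'\nabla^2J),\qquad J(T,\cdot)=c_T,$$
where $\nu=\epsilon^2/2$. The constants in Theorem 1 are uniform over shorter horizons. At depth $k\ge1$, we therefore have, locally uniformly,
$$-C\nu^{(2k+1)/(4k+1)}\le J-\phi\le C\nu .$$
By Theorem 2(i), the exponent on the left is attained for each system, with fixed smooth data. In particular, the sharp rate for control of acceleration with a full Laplacian is $\nu^{3/5}$. The exponents $3/5,\,5/9,\,7/13,\dots$ lie between the uniformly convex rate of [6], [7] and the classical exponent $1/2$, to which they converge.

## VI. Conclusion

We have determined the worst-case price of planning for the noiseless system. At depth $k\ge1$ it has order $\epsilon^{(4k+2)/(4k+1)}$, for every choice of bounded gains and every replanning rule. State noise and input noise can thus differ by a power of $\epsilon$, a distinction that the smooth expansion does not see. The loss comes from committing to one plan at a time.

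The lower bound uses specially designed nonconvex costs, and makes no claim about the particular costs in the experiments of [1]. We have not proved a matching lower bound on the loss at depth 0, or a matching upper bound for Proposition 4. When A2 fails for every $k$, the proof of Proposition 1 with $w=0$ gives only $O(\epsilon)$, and the sharp order for such systems is left open.
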